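# How many directions does a ROC curve need? A sharp bound for two-group classification with a margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hyperplanes which are Pareto-optimal for the margins of two classes are known to be parallel, and this has been used to justify tuning only the threshold of a support vector machine. We ask how many directions are needed when the two objectives count the objects of each class which fail to have margin $\gamma$.

For data in the unit ball, the worst-case number of directions whose ROC curves match every such tradeoff within a constant factor is of exact order $e^{\pi/(2\gamma)}$, with no dependence on the dimension or the sample size. The same order of single hyperplanes suffices, so in the worst case moving the threshold saves only a constant factor. We also find the exact order when the selected classifiers must keep a given fraction of the margin.

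*Keywords:* Multiple objective programming; Support vector machines; ROC curve; Approximate Pareto sets; Misclassification costs

## 1. Introduction

There are two usual ways of adapting a support vector machine (SVM) [1] to unequal misclassification costs: one can retrain it with class weights, e.g., [2], or keep its direction and move its threshold along the receiver operating characteristic (ROC) curve. Carrizosa and Martin-Barragan [3] gave a foundation for the second. They proved that, when the hard or soft margins of the two classes are maximized simultaneously, all Pareto-optimal hyperplanes share one direction. See also [4].

For overlapping classes, however, their objectives do not count errors, and changing the direction can improve the ROC curve [5]. It is then natural to ask what replaces the number one in their theorem. We seek a list of directions such that, for every hyperplane, some threshold on some listed direction misclassifies, in each class, at most $K$ times as many objects as that hyperplane leaves without margin $\gamma$.

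We prove that, for data in the unit ball and any fixed $K>1$, the worst-case length of the shortest list is of order $e^{\pi/(2\gamma)}$. If the errors of the listed classifiers are counted at margin $\kappa\gamma$, with $0\le\kappa<1$, the order is

$$\exp\left(\frac{\pi}{2\gamma}\sqrt{\frac{2\psi}{\sin2\psi}}\right),\qquad\text{where }\ \kappa^2=\sin^2\psi-\psi\sin\psi\cos\psi .$$

The upper bound needs only one threshold per direction, whereas the lower bound allows all thresholds.

Two lines of earlier work are close to ours. The first concerns approximate Pareto sets and portfolios of solutions, e.g., [6–8]. For $n$ objects, it gives a list of length $O(\log n)$. We know of no earlier bound independent of both $n$ and the dimension.

The second is the theorem of Forster, Schmitt, Simon and Suttorp [9] that the half intervals of $\{1,\dots,m\}$ can be realized by homogeneous halfspaces with optimal margin $\pi/(2\ln m)+\Theta(1/\ln^2m)$. We reduce our question to an extremal problem whose homogeneous case with $\kappa=0$ is theirs, so the constant $\pi/2$ is due to them. What is new is the reduction, the solution of the extremal problem with intercepts and for every $\kappa$, and the construction which makes threshold tuning ineffective.

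Section 2 states the problem. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives examples, which show in particular that neither $K>1$ nor $\kappa<1$ can be dropped, and Section 6 concludes.

## 2. The problem

A *training sample* $I$ is a finite collection of objects $u=(x^u,y^u)$, with repetitions allowed. The predictor vector $x^u$ lies in the Euclidean unit ball $B$ of some $\mathbb R^p$, and $y^u\in\{-1,1\}$. Both classes $I_c=\{u\in I:y^u=c\}$ are nonempty.

A *hyperplane* is a function $h(x)=\omega^\top x+\beta$ with $\|\omega\|=1$, and $\omega$ is its *direction*. The margin of object $u$ is $y^uh(x^u)$. For $\gamma\ge0$, put

$$e^c_\gamma(h)=\big|\{u\in I_c:\ y^uh(x^u)\le\gamma\}\big|,\qquad c=\pm1 .$$

Thus $e^c_\gamma(h)=0$ if and only if the margin of class $c$, in the sense of [3], exceeds $\gamma$. For $\gamma=0$ we get the numbers of false negatives and false positives, ties being errors. As $\beta$ varies, they describe the ROC curve of $\omega$. We consider the biobjective problem

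$$\min_h\ \{e^1_\gamma(h),\ e^{-1}_\gamma(h)\}.\tag{1}$$

**Definition 1.** Let $0<\gamma<1$, $0\le\kappa\le1$ and $K\ge1$. A family $\mathcal H$ of hyperplanes is a *cover* for $I$ if, for every hyperplane $h$, some $h'\in\mathcal H$ satisfies

$$e^c_{\kappa\gamma}(h')\le K\,e^c_\gamma(h),\qquad c=\pm1 .$$

We denote by $N(\gamma,\kappa,K)$ the least number such that every training sample, in every dimension, has a cover with at most that many hyperplanes. We define $D(\gamma,\kappa,K)$ in the same way, counting only distinct directions.

Clearly $D\le N$. A cover serves all misclassification costs at once:

$$\min_{h\in\mathcal H}\sum_{c=\pm1}C_c\,e^c_{\kappa\gamma}(h)\ \le\ K\min_h\sum_{c=\pm1}C_c\,e^c_\gamma(h),\qquad\forall\,C_1,C_{-1}>0.\tag{2}$$

Our lower bound will hold even for this weaker requirement.

The function $\sin^2\psi-\psi\sin\psi\cos\psi$ increases from $0$ to $1$ on $[0,\pi/2]$, because its derivative is $(\sin2\psi-2\psi\cos2\psi)/2$. Hence, for $\kappa\in[0,1)$, we may define $\psi\in[0,\pi/2)$, $\sigma$ and $\Lambda=\Lambda(\kappa)$ by

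$$\kappa^2=\sin^2\psi-\psi\sin\psi\cos\psi,\qquad \sigma=\sqrt{\frac{\sin\psi\cos\psi}{\psi}},\qquad\Lambda=\frac{\pi}{2\sigma}.\tag{3}$$

At $\psi=0$, expressions are understood by continuity, so that $\sigma=1$ and $\Lambda(0)=\pi/2$.

## 3. The upper bound

We shall merge consecutive Pareto-optimal solutions of (1) into a single SVM for as long as possible. The following structure records the places where merging fails.

**Definition 2.** A *ladder* of length $m$ is a sequence of pairs $x_j^+,x_j^-\in B$, $j=1,\dots,m$, with $\|x_j^+-x_j^-\|\le2\kappa\gamma$, such that for each $l=1,\dots,m-1$ some hyperplane $h$ satisfies

$$h(x_j^+)\ge\gamma\quad\forall j\le l,\qquad h(x_j^-)\le-\gamma\quad\forall j>l .$$

We denote by $M(\gamma,\kappa)$ the supremum of the lengths of ladders, over all dimensions.

**Lemma 3.** *Let $K>1$ and $q=2\lceil1/\log_2K\rceil$. Then $N(\gamma,\kappa,K)\le(3q+1)(M(\gamma,\kappa)+2)$.*

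**Proof.** Write $a(h)=e^1_\gamma(h)$ and $b(h)=e^{-1}_\gamma(h)$. Say that $h'$ *serves* $h$ if $a(h')\le Ka(h)$ and $b(h')\le Kb(h)$. Choose one hyperplane for each of the finitely many nondominated values of $(a,b)$. From these, extract an inclusion-minimal family $h_1,\dots,h_T$ serving all hyperplanes. This family is a cover. Order it so that its values $(a_t,b_t)$ satisfy $a_1>\dots>a_T$ and $b_1<\dots<b_T$.

Let $t\le T-2$. By minimality, some $h$ is served by $h_{t+1}$ alone. Since $b_t<b_{t+1}\le Kb(h)$, we must have $a_t>Ka(h)$. Likewise, $b_{t+2}>Kb(h)$. As $h$ dominates neither $h_t$ nor $h_{t+2}$, it follows that $b(h)>b_t$ and $a(h)>a_{t+2}$. Therefore

$$a_t>Ka_{t+2},\qquad b_{t+2}>Kb_t.\tag{4}$$

If $T<q$ we are done. Otherwise, put $S=\lfloor T/q\rfloor$ and $g_s=h_{sq}$ for $s=1,\dots,S$. By (4), $a(g_s)>2a(g_{s+1})$ and $b(g_{s+1})>2b(g_s)$. Hence, for $1\le r<s\le S$,

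$$\sum_{l\ge s}a(g_l)<a(g_{s-1})\le|I_1|,\qquad\sum_{l\le r}b(g_l)<b(g_{r+1})\le|I_{-1}|.\tag{5}$$

For such $r$ and $s$, the following sets are thus nonempty:

$$X_s=\operatorname{conv}\{x^u:u\in I_1,\ g_l(x^u)>\gamma\ \ \forall l\ge s\},$$

$$Y_r=\operatorname{conv}\{x^u:u\in I_{-1},\ g_l(x^u)<-\gamma\ \ \forall l\le r\}.$$

Call $(r,s)$ *wide* if $\operatorname{dist}(X_s,Y_r)>2\kappa\gamma$. In that case, let $h'$ be the perpendicular bisector of a shortest segment between $X_s$ and $Y_r$, i.e., the hard margin SVM of the objects defining these sets. All those objects have margin greater than $\kappa\gamma$. By (5),

$$e^1_{\kappa\gamma}(h')\le a(g_{s-1}),\qquad e^{-1}_{\kappa\gamma}(h')\le b(g_{r+1}).$$

So $h'$ can replace, in the cover, every $h_t$ with $(r+1)q\le t\le(s-1)q$.

Put $s_0=1$, and let $s_j$ be the least $s\in(s_{j-1},S]$ for which $(s_{j-1},s)$ is not wide. Let $s_m$, $m\ge0$, be the last index obtained, and put $s_{m+1}=S+1$. For $j=1,\dots,m$, choose $x_j^+\in X_{s_j}$ and $x_j^-\in Y_{s_{j-1}}$ at distance at most $2\kappa\gamma$. The hyperplanes $g_{s_l}$ show that these pairs form a ladder. Hence $m\le M(\gamma,\kappa)$.

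For $j=1,\dots,m+1$, consider the indices $t$ with $(s_{j-1}+1)q\le t\le(s_j-2)q$. If there are any, then $(s_{j-1},s_j-1)$ is wide, and one hyperplane replaces all the corresponding $h_t$. Every remaining index satisfies $(s_j-2)q<t<(s_j+1)q$ for some $j\in\{0,\dots,m+1\}$. The resulting cover has at most $m+1+3q(m+2)$ elements. □

To bound $M$, we shall average the points of a ladder with suitable weights. We control their sine and cosine sums together through the range of an analytic function, a classical device in the theory of conjugate series, e.g., [10].

**Lemma 4.** *Let $m\ge2$, $L=\sum_{j=1}^m1/j$, $0<\varphi<\pi/2$, $\alpha=\varphi/L$ and $\tau=\pi\alpha/2$. There exist $\lambda_1\ge\lambda_2\ge\dots\ge0$, with $\lambda_r=0$ for $r\ge m$, such that:*

1. $\sum_r r\lambda_r\le\alpha m/2$.
2. $\sum_r\lambda_r\ge\sin\varphi-2\alpha$.
3. *For all real $\xi$, the sum $F(\xi)=\sum_r\lambda_re^{ir\xi}$ satisfies*

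$$\frac{(\operatorname{Re}F(\xi))^2}{\cosh^2\tau}+\frac{(\operatorname{Im}F(\xi))^2}{\sinh^2\tau}\le1.\tag{6}$$

**Proof.** For $|\zeta|<1$, write $(1-\zeta)^{-i\alpha}=\sum_{r\ge0}b_r\zeta^r$. Then $b_0=1$, $(r+1)b_{r+1}=(r+i\alpha)b_r$, and

$$b_r=\frac{i\alpha}{r}\prod_{j=1}^{r-1}\Big(1+\frac{i\alpha}{j}\Big),\qquad r\ge1 .$$

Put $k_r=\operatorname{Im}b_r$, and $\lambda_r=(1-r/m)k_r$ for $1\le r<m$.

For $1\le r\le m$, the argument of $b_r$ lies in $[\pi/2,\pi/2+\varphi]$. Thus $k_r>0$ and $(r+1)k_{r+1}=rk_r+\alpha\operatorname{Re}b_r\le rk_r$. So the $\lambda_r$ are nonnegative and nonincreasing, and $rk_r\le k_1=\alpha$, which gives part 1.

The sum $\sum_{r=0}^{m-1}(m-r)b_r$ is the coefficient of $\zeta^{m-1}$ in $(1-\zeta)^{-2-i\alpha}$. Consequently,

$$\sum_r\lambda_r=\operatorname{Im}\prod_{j=2}^m\Big(1+\frac{i\alpha}{j}\Big).$$

The product has modulus at least $1$. Its argument $\sum_{j=2}^m\arctan(\alpha/j)$ lies in $[0,\varphi]$ and is at least $\alpha(L-1)-\frac{\alpha^3}{3}\sum_{j\ge2}j^{-3}\ge\varphi-2\alpha$. Part 2 follows.

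Finally,

$$\sum_{r\ge1}k_r\zeta^r=\sin\Big(\alpha\log\frac1{1-\zeta}\Big)=\sin s\cosh t+i\cos s\sinh t,$$

where $s+it=\alpha\log\frac1{1-\zeta}$ satisfies $|t|<\tau$. This function therefore takes its values in the closed convex set described by (6). For $\varrho<1$, the sum $\sum_r\lambda_r\varrho^re^{ir\xi}$ is an average of its values on $|\zeta|=\varrho$ with respect to the Fejér kernel, which is nonnegative and has mass one. Letting $\varrho\to1$ gives part 3. □

**Lemma 5.** *For $0\le\kappa<1$, the quantity $\ln M(\gamma,\kappa)-\Lambda/\gamma$ is bounded above by a constant depending only on $\kappa$.*

**Proof.** Take a ladder of length $m\ge2$, and put $z_j=(x_j^++x_j^-)/2$ and $d_j=(x_j^+-x_j^-)/2$. Then

$$\|z_j\|^2+\|d_j\|^2\le1,\qquad\|d_j\|\le\kappa\gamma.\tag{7}$$

Suppose that $A_1,\dots,A_m$ have sum zero and that, for some $0\le l\le m$, we have $A_j\ge0$ for $j\le l$ and $A_j\le0$ for $j>l$. We claim that

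$$\Big\|\sum_j(A_jz_j+|A_j|d_j)\Big\|\ge\gamma\sum_j|A_j|.\tag{8}$$

If $l\in\{0,m\}$, all the $A_j$ vanish. Otherwise, the vector on the left is $\sum_{j\le l}A_jx_j^++\sum_{j>l}A_jx_j^-$. Multiply it by the direction of the hyperplane in Definition 2. The intercept cancels because $\sum_jA_j=0$, and (8) follows.

Extend both sequences to all integers, with period $2m$, by $z_{1-j}=z_j$ and $d_{1-j}=-d_j$. With the notation of Lemma 4, define

$$G_l=\sum_{r\ge1}\lambda_r\,(z_{l-r}-z_{l+r}+d_{l-r}+d_{l+r}).$$

Note that $G_{1-l}=-G_l$. We estimate these vectors from above and from below.

The discrete Fourier transforms over a period satisfy $\hat G=-2i(\operatorname{Im}F)\hat z+2(\operatorname{Re}F)\hat d$. By (6) and the Cauchy–Schwarz inequality,

$$\|\hat G\|^2\le4\big(\sinh^2\tau\,\|\hat z\|^2+\cosh^2\tau\,\|\hat d\|^2\big).$$

Parseval's identity, the symmetries and (7) yield

$$\frac1m\sum_{l=1}^m\|G_l\|^2\le4(\sinh^2\tau+\kappa^2\gamma^2).\tag{9}$$

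For the lower estimate, set $\lambda_0=0$ and $S=\sum_r\lambda_r$. For $1\le l,j\le m$, put $P_{lj}=\lambda_{l+j-1}$ and $Q_{lj}=\lambda_{2m+1-l-j}$. Undoing the reflections gives $G_l=\sum_{j=1}^m(A_{lj}z_j+E_{lj}d_j)$, where

$$A_{lj}=\operatorname{sgn}(l-j)\lambda_{|l-j|}+P_{lj}-Q_{lj},\qquad E_{lj}=\lambda_{|l-j|}-P_{lj}-Q_{lj}.$$

Each row of $A$ has sum zero, since

$$\sum_{j<l}\lambda_{l-j}+\sum_jP_{lj}=S=\sum_{j>l}\lambda_{j-l}+\sum_jQ_{lj}.\tag{10}$$

For $j\ne l$, monotonicity gives $P_{lj},Q_{lj}\le\lambda_{|l-j|}$. Hence $A_{lj}\ge0$ for $j<l$ and $A_{lj}\le0$ for $j>l$. Whatever the sign of $A_{ll}$, inequality (8) applies to row $l$.

Put $t_l=\sum_j(P_{lj}+Q_{lj})$. The number $|A_{lj}|$ differs from $\lambda_{|l-j|}$ by at most $P_{lj}+Q_{lj}$. Together with (10), this gives

$$\sum_j|A_{lj}|\ge2S-2t_l,\qquad\sum_j\big||A_{lj}|-E_{lj}\big|\le2t_l .$$

By (7) and (8), $\|G_l\|\ge2\gamma(S-2t_l)$. Each $\lambda_r$ with $r<m$ occurs $r$ times in $P$ and $r$ times in $Q$, so the mean of the $t_l$ is $\frac2m\sum_rr\lambda_r\le\alpha$. Comparing with (9), we obtain

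$$\gamma(\sin\varphi-4\alpha)\le\sqrt{\sinh^2\tau+\kappa^2\gamma^2}.$$

It follows that $\gamma^2(\sin^2\varphi-8\alpha\varphi)\le\sinh^2\tau+\kappa^2\gamma^2$. Indeed, we may square if $\sin\varphi\ge4\alpha$, and otherwise the left side is negative. Divide by $\varphi^2$ and use $\sinh\tau\le\tau\cosh\tau$ to get

$$\gamma^2\Big(\frac{\sin^2\varphi-\kappa^2}{\varphi^2}-\frac8L\Big)\le\Big(\frac{\pi}{2L}\Big)^2\cosh^2\frac{\pi^2}{4L}.$$

Take $\varphi=\psi$, or let $\varphi\to0$ if $\kappa=0$. By (3), the first fraction becomes $\sigma^2$. If $L\ge16/\sigma^2$, then

$$\gamma L\le\Lambda\Big(1-\frac{8}{\sigma^2L}\Big)^{-1/2}\cosh\frac{\pi^2}{4L}\le\Lambda\Big(1+\frac{c_0}{L}\Big),$$

where $c_0$ depends only on $\kappa$, and hence $L-c_0\le\Lambda/\gamma$. In all cases, $\ln m\le L\le\Lambda/\gamma+\max\{c_0,16/\sigma^2\}$. □

Lemmas 3 and 5 give the following result.

**Theorem 6.** *For each $\kappa\in[0,1)$ there is a constant $c'_\kappa$ such that, for all $\gamma\in(0,1)$ and $K>1$,*

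$$N(\gamma,\kappa,K)\le c'_\kappa\,\lceil1/\log_2K\rceil\,e^{\Lambda(\kappa)/\gamma}.$$

The cover consists of Pareto-optimal solutions of (1) and of hard margin SVMs trained on subsamples. Once $h_1,\dots,h_T$ are known, it is found by solving at most $T$ SVM problems. We make no claim about the cost of finding the $h_t$.

## 4. The lower bound

A ladder does not by itself prevent one direction from serving many tradeoffs through different thresholds. We therefore add a condition which makes any two of its levels incompatible.

**Definition 7.** A *crossed ladder* of length $m\ge2$ consists of unit vectors $\omega_1,\dots,\omega_m$ and points $x_{jk}^+,x_{jk}^-\in B$, for distinct $j,k\in\{1,\dots,m\}$, such that

$$\omega_l^\top x_{jk}^+>\gamma\quad\forall l\ge j,\qquad\omega_l^\top x_{jk}^-<-\gamma\quad\forall l\le j,\tag{11}$$

$$\big\|(x_{jk}^+-x_{jk}^-)+(x_{kj}^+-x_{kj}^-)\big\|\le4\kappa\gamma.\tag{12}$$

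**Lemma 8.** *Let $0\le\kappa\le1$ and $K\ge1$, and suppose that a crossed ladder of length $m$ exists. Put $R=\lceil2Km\rceil+1$. There is a training sample with at most $R^m$ objects for which every family satisfying (2) has at least $m$ directions.*

**Proof.** For all $j\ne k$, put $R^{m-j}$ copies of $x_{jk}^+$ in class $1$ and $R^{j-1}$ copies of $x_{jk}^-$ in class $-1$. The number of objects is at most $2mR^m/(R-1)\le R^m$. By (11), the hyperplane $h_l(x)=\omega_l^\top x$ satisfies

$$e^1_\gamma(h_l)\le m\sum_{j>l}R^{m-j}<\frac{R^{m-l}}{2K},\qquad e^{-1}_\gamma(h_l)\le m\sum_{j<l}R^{j-1}<\frac{R^{l-1}}{2K}.$$

For the costs $C_1=R^{l-m}$ and $C_{-1}=R^{1-l}$, the right side of (2) is therefore less than $1$. An error at any of the points $x_{lk}^\pm$, counted with its copies, costs $1$. Hence some member of the family gives all these points a margin greater than $\kappa\gamma$, and its direction $\omega$ satisfies

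$$\omega^\top(x_{lk}^+-x_{lk}^-)>2\kappa\gamma,\qquad\forall k\ne l .$$

If the same direction were obtained for two indices $l$ and $k$, adding the two inequalities would contradict (12). □

**Lemma 9.** *Let $0\le\kappa<1$ and $c_1=(6\psi\tan\psi+2)/\cos\psi$. A crossed ladder of length $m$ exists whenever*

$$2c_1\le\ln(\pi m)\le\frac\Lambda\gamma-2c_1-6\Lambda^2.\tag{13}$$

**Proof.** Put $L=\ln(\pi m)$, $\xi_0=1/m$ and $\delta=\psi\tan\psi/L$. Integrals are over $[\xi_0,\pi]$ unless otherwise indicated. On this interval, define

$$t(\xi)=\frac\psi L\ln\frac\pi\xi,\qquad g=\frac{\cos\psi}{\cos t},\qquad f=\frac g\pi\cot\frac\xi2,$$

$$v=-g'=\frac{\psi\,g\tan t}{L\xi},\qquad w=\Big(\frac{\psi\cot\psi}{L\xi\cos^2t}\Big)^{1/2}.$$

The function $g$ is nonincreasing, with $g(\xi_0)=1$ and $g(\pi)=\cos\psi$. The function $v$ is nonincreasing, with $0\le v\le\delta/\xi$ and $\int v=1-\cos\psi$. Also, $0\le f\le2g/(\pi\xi)$. Changing the variable to $t$, or computing directly if $\psi=0$, we find

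$$\int w^2=1,\qquad\int\frac{f^2}{w^2}\le\frac{4\sigma^2L^2}{\pi^2}=\frac{L^2}{\Lambda^2},\qquad\int\frac{v^2}{w^2}=\sin\psi\cos\psi\,(\tan\psi-\psi)=\kappa^2.\tag{14}$$

For integer $r$, consider the odd and even functions

$$\Phi(r)=\sin r\xi_0+\int f(\xi)\sin r\xi\,d\xi,\qquad\Psi(r)=\int v(\xi)\cos r\xi\,d\xi .$$

We first show that

$$\Phi(r)+\Psi(r)\ge1-6\delta,\qquad r=1,\dots,m.\tag{15}$$

Let $s(\eta)=\frac1\pi\int_0^\eta\cot(\xi/2)\sin r\xi\,d\xi$. The identity

$$\cot(\xi/2)\sin r\xi=1+2\sum_{k=1}^{r-1}\cos k\xi+\cos r\xi$$

gives $s(\pi)=1$ and $|s(\eta)|\le2r\eta/\pi$. Since $r\xi_0\le1$, we have $\sin r\xi_0\ge s(\xi_0)$. Integration by parts gives $\int f\sin r\xi\,d\xi=\cos\psi-s(\xi_0)+\int vs$. Therefore

$$\Phi(r)+\Psi(r)\ge1+\int v(\eta)\,\big(s(\eta)-1+\cos r\eta\big)\,d\eta .$$

On $[\xi_0,1/r]$, the expression in parentheses has modulus at most $2r\eta$, so this range contributes at most $2\delta$ in modulus. On $[1/r,\pi]$, the second mean value theorem gives

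$$|1-s(\eta)|\le\frac{2\cot(\eta/2)}{\pi r}\le\frac4{\pi r\eta},\qquad\Big|\int_{1/r}^\pi v(\eta)\cos r\eta\,d\eta\Big|\le\frac{2v(1/r)}r\le2\delta .$$

This range thus contributes at most $4\delta/\pi+2\delta$ in modulus, and (15) is proved.

Put $\mu=1-c_1/L$, which lies in $[1/2,1)$ by (13). Since $\Psi\le1-\cos\psi$, inequality (15) implies

$$\Phi(r)+\mu\Psi(r)\ge1-6\delta-(1-\mu)(1-\cos\psi)=\mu+\frac2L,\qquad r=1,\dots,m.\tag{16}$$

Note also that $\mu+2/L\le1$, because $c_1\ge2$.

We now regard $L^2([\xi_0,\pi];\mathbb C)\oplus\mathbb C\oplus\mathbb R^m$ as a real Hilbert space, taking the real part of the usual inner product. Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^m$, and define

$$W_l=\big(we^{il\xi},\ L^{-1/2}e^{il\xi_0},\ L^{-1/2}\mathbf e_l\big),\qquad Z_j=\big(i(f/w)e^{ij\xi},\ iL^{1/2}e^{ij\xi_0},\ 0\big),$$

$$V_j=\big((v/w)e^{ij\xi},\ 0,\ 0\big),\qquad U_j=\big(0,\ 0,\ L^{1/2}\mathbf e_j\big).$$

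These vectors span a Euclidean space of dimension at most $4m$, and

$$\langle W_l,Z_j\rangle=\Phi(l-j),\qquad\langle W_l,V_j\rangle=\Psi(l-j),\qquad\langle W_l,U_j\rangle=\mathbf 1_{\{l=j\}}.$$

By (14), $\|W_l\|^2=1+2/L$, $\|Z_j\|^2\le L^2/\Lambda^2+L$ and $\|V_j\|=\kappa$. Set $\omega_l=W_l/\|W_l\|$ and

$$x_{jk}^+=\frac\gamma\mu\big(Z_j+\mu V_j+U_j-2\cdot\mathbf 1_{\{k<j\}}U_k\big),$$

$$x_{jk}^-=\frac\gamma\mu\big(Z_j-\mu V_j-U_j+2\cdot\mathbf 1_{\{k>j\}}U_k\big).$$

The number $(\mu/\gamma)\langle W_l,x_{jk}^+\rangle$ equals $\Phi(l-j)+\mu\Psi(l-j)$ if $l>j$, and $1+\mu\Psi(0)\ge1$ if $l=j$. By (16), in both cases it is at least $\mu+2/L>\mu\|W_l\|$. This proves the first half of (11). The second half follows in the same way, since $\Phi$ is odd and $\Psi$ is even.

Next, $x_{jk}^+-x_{jk}^-=2\gamma V_j+(2\gamma/\mu)(U_j-U_k)$. The vector in (12) is thus $2\gamma(V_j+V_k)$, and its norm is at most $4\kappa\gamma$.

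Finally, $Z_j$, $V_j$, $U_j$ and $U_k$ are mutually orthogonal, and $1/\mu\le1+2c_1/L\le2$. Hence, by (13),

$$\|x_{jk}^\pm\|\le\frac\gamma\mu\sqrt{\frac{L^2}{\Lambda^2}+6L+1}\le\frac\gamma\mu\Big(\frac L\Lambda+3\Lambda\Big)\le\gamma\Big(\frac{L+2c_1}\Lambda+6\Lambda\Big)\le1.\qquad\square$$

**Theorem 10.** *For each $\kappa\in[0,1)$ there is $c_\kappa>0$ with the following property. For all $\gamma\in(0,1)$ and $K\ge1$, there is a training sample for which every family satisfying (2) has at least $c_\kappa e^{\Lambda(\kappa)/\gamma}$ directions.*

**Proof.** If $\gamma$ is smaller than some $\gamma_0(\kappa)>0$, then $m=\lfloor\pi^{-1}\exp(\Lambda/\gamma-2c_1-6\Lambda^2)\rfloor$ satisfies (13), and Lemmas 8 and 9 apply. For $\gamma\ge\gamma_0(\kappa)$, it suffices to decrease $c_\kappa$, since at least one direction is always needed. □

Theorems 6 and 10 together answer our question.

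**Corollary 11.** *For $\gamma\in(0,1)$, $\kappa\in[0,1)$ and $K>1$,*

$$c_\kappa\,e^{\Lambda(\kappa)/\gamma}\ \le\ D(\gamma,\kappa,K)\ \le\ N(\gamma,\kappa,K)\ \le\ c'_\kappa\,\lceil1/\log_2K\rceil\,e^{\Lambda(\kappa)/\gamma}.$$

*The same bounds hold if covers are replaced by families satisfying (2). In particular, for $\kappa=0$ and all $K\ge2$, both numbers lie between two absolute constant multiples of $e^{\pi/(2\gamma)}$.*

The samples in Theorem 10 are very large, and they must be: by (4), a sample of $n$ objects has a cover of size $O(\ln n)$ for fixed $K>1$. On the other hand, a crossed ladder can be shortened by deleting indices. Lemma 8 then shows that, for fixed $\kappa$ and $K$, some samples of at most $n$ objects need a number of directions of order at least $\min\{e^{\Lambda/\gamma},\ \ln n/\ln\ln n\}$.

## 5. Illustrative examples

Table 1 shows how the exponent grows with the fraction of margin to be kept. From (3), $\Lambda(\kappa)\sim\pi^2/(4\sqrt{1-\kappa^2})$ as $\kappa\to1$.

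**Table 1.** Values of the exponent, rounded to two decimals

| $\kappa$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $\Lambda(\kappa)$ | 1.57 | 1.85 | 2.32 | 3.37 | 5.44 |

*One direction can fail in the plane.* Let $\gamma<1/3$. Take unit vectors $\omega_1,\omega_2\in\mathbb R^2$ with $\omega_1^\top\omega_2=-1/3$, and put $z=(\omega_1+\omega_2)/2$. Class $1$ consists of $-\omega_1$ and more than $K$ copies of $z$. Class $-1$ consists of $\omega_2$ and more than $K$ copies of $-z$.

The hyperplanes $\omega_1^\top x$ and $\omega_2^\top x$ have values $(1,0)$ and $(0,1)$ in (1). A direction $\omega$ covering the first must satisfy $\omega^\top(z-\omega_2)>0$, and one covering the second must satisfy $\omega^\top(z-\omega_1)>0$. These two vectors are opposite. Hence no single ROC curve is a cover, however large $K$ was chosen.

*The factor $K>1$ is needed.* Let $\gamma<1/4$. In $\mathbb R^m$, put $j$ copies of $\mathbf e_j$ in each class, for $j=1,\dots,m$. Add to class $-1$ a further $m+1$ copies of every midpoint $(\mathbf e_j+\mathbf e_k)/2$, $j\ne k$. The hyperplane $x_l-3/4$ has value $(|I_1|-l,\ l)$ in (1).

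Suppose that $h$ misclassifies no more objects than this in either class. Then $h$ is negative at all midpoints, so it is positive at no more than one $\mathbf e_j$. The first objective forces such a $j$ to exist, with $j\ge l$, and the second forces $j\le l$. Thus the $l$th coordinate of the direction of $h$ is strictly the largest. As $l$ varies, $m$ directions are needed, and so $D(\gamma,\kappa,1)=\infty$.

*Some loss of margin is needed.* Let $\gamma\in(0,1)$ and let $m$ be arbitrarily large. Lemma 9 gives a crossed ladder of length $m$ with $\kappa=0$ and some margin $\gamma'>0$. Replace its points by $(\sqrt{1-\gamma^2}\,x_{jk}^\pm,\ \pm\gamma)$ and its directions by $(\omega_l\sin\theta,\ \cos\theta)$.

The margins in (11) now exceed $\gamma'\sqrt{1-\gamma^2}\sin\theta+\gamma\cos\theta$, which is greater than $\gamma$ for small $\theta>0$. The vector in (12) becomes $(0,4\gamma)$. We have obtained a crossed ladder with margin $\gamma$ and $\kappa=1$, so Lemma 8 gives $D(\gamma,1,K)=\infty$ for every $K$.

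## 6. Conclusion

One direction describes all Pareto-optimal tradeoffs between the margins of two classes. When the objectives count margin errors, a number of directions depending only on the margin and the tolerances still suffices to approximate all tradeoffs, and for fixed tolerances its exact order is $e^{\Lambda(\kappa)/\gamma}$. In the worst case, a direction with all its thresholds is worth no more than a bounded number of single hyperplanes.

We have not determined the sharp dependence on $K$ as $K\to1$, nor the corresponding exponent when errors are counted separately in three or more groups.
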